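\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\Rtwo}{R_2}
\newcommand{\Rhat}{\widehat R_2}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Integral R2 Subset Selection with Log-Concave Weights:\\ The Approximation Threshold $e/(e-1)$ for Monotone Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
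The integral $\Rtwo$ indicator scores a set of trade-off solutions by its expected best loss under random preference weights. The known guarantee for selecting $k$ of $n$ candidates is relative to an artificial anchor and gives no ratio for the indicator itself. We determine the best polynomial-time ratio when the number $d$ of objectives is arbitrary, the weights have any log-concave distribution on the positive orthant, and the losses are any positive, monotone, positively homogeneous functions of the weights. On the positive side, a randomized algorithm that samples weights and evaluates losses attains the ratio $e/(e-1)+\eps$ for every fixed $\eps>0$. Plain greedy selection has ratio below $8$, and below $2.52$ for large $k$. On the negative side, every constant ratio below $e/(e-1)$ is NP-hard, already for Tchebycheff losses and uniform weights, if a candidate may consist of several objective vectors. For single-vector Tchebycheff candidates we claim only the upper bounds. The main tool is a dimension-free inequality, proved by localization: the expected $j$-th best loss is at most $j$ times the expected best loss, up to an error proportional to $j$ and to the largest gain of one candidate over a baseline. For weighted sums, the ratio $e/(e-1)+\eps$ extends to fronts given only by an optimization oracle, in time $d^{O(\log k)}$. This many oracle calls are necessary for any constant ratio when $k$ is large and $k\le\sqrt d$.
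\end{abstract}

\section{Introduction}

Whoever prepares a short list of trade-off solutions rarely knows the exact preferences of the person who will choose from it. The integral $\Rtwo$ indicator therefore averages over a distribution $\mu$ of weight vectors $w$. Each candidate $p$ has a scalarized loss $g_p(w)$, and a set $S$ of candidates has the value
\[
 \Rtwo(S)=\int\tau_S(w)\dd\mu(w),\qquad \tau_S(w)=\min_{p\in S}g_p(w).
\]
In the standard case there are $d$ objectives, the ideal point is the origin, $g_p(w)=\max_iw_ip_i$ is the Tchebycheff loss, and $\mu$ is uniform on the weight simplex. Subset selection asks for $k$ of $n$ candidates with the least value, which we denote by $\OPT_k$.

Emmerich~\cite{emm3d} proved that this problem is NP-hard for $d=3$, and that the greedy set $G_k$ satisfies
\[
 \Rtwo(G_k)\le\Bigl(1-\frac1e\Bigr)\OPT_k+\frac1eR_0,
\]
where $R_0$ is the value of a dominated anchor point. He stresses that this is not an approximation ratio and that submodularity alone does not provide one. Indeed, with finitely many weight vectors every constant ratio is NP-hard (Remark~\ref{rem:finite}). A multiplicative guarantee has to use the shape of the weight distribution.

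This paper shows that log-concavity is enough and finds the best possible ratio. We make two assumptions. First, $\mu$ is log-concave on the positive orthant. Examples are Dirichlet distributions with parameters at least one, truncated Gaussians, and the uniform distribution on any convex part of the simplex, such as the weights consistent with a decision maker's linear preference statements. Second, each $g_p$ is positive, nondecreasing and positively homogeneous in $w$. This includes Tchebycheff, augmented Tchebycheff, weighted-sum and weighted $\ell_q$ losses. It also includes \emph{bundles}: a candidate may be a finite set of objective vectors, such as the output of one optimizer run, with the loss of its best member. All results below are under these two assumptions.

The first contribution is the approximation threshold. Given samples from $\mu$ and evaluations of the losses, a randomized polynomial-time algorithm returns $k$ candidates with
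\[
 \Rtwo(S)\le\Bigl(\frac e{e-1}+O(k^{-1/3})\Bigr)\OPT_k .
\]
Enumeration for small $k$ gives the ratio $e/(e-1)+\eps$ for every fixed $\eps>0$ (Theorem~\ref{thm:main}). No constant depends on $d$, $\mu$ or the losses. Every smaller constant ratio than $e/(e-1)\approx1.582$ is NP-hard for Tchebycheff bundles with uniform weights (Theorem~\ref{thm:hard}). The ratio is thus optimal for the class as a whole. We do not claim that it is optimal for each subclass.

The second contribution is the inequality behind the algorithm. For two losses $g,h$ and $m=\mu(g<h)$, we prove
\[
 (1-5m)\,\EE(h-g)_+\le\EE[g;\,g<h].
\]
Thus a candidate that rarely wins can save, on average, hardly more than the loss it incurs when it wins. Summing over candidates bounds the expected $j$-th best loss by about $j$ times the expected best loss (Theorem~\ref{thm:order}). Now retain each point of an optimal set with probability $1-1/e$. The best surviving point has a geometrically distributed rank with mean $e/(e-1)$, and a convex program does at least as well as this random set. The same inequality shows that plain greedy selection has ratio below $2.52$ for large $k$ (Theorem~\ref{thm:greedylarge}). A simpler argument gives a ratio below $8$ for all $k$ (Theorem~\ref{thm:greedy}).

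The third contribution removes the explicit candidate list in the case of weighted sums. Suppose the feasible set is accessible only through a weighted-sum solver, as for multiobjective shortest paths or spanning trees. Then the ratio $e/(e-1)+\eps$ is attainable in time $d^{O(\log k)}$. Any constant ratio requires $d^{\Omega(\log k)}$ solver calls when $k$ is large and $k\le\sqrt d$ (Theorem~\ref{thm:implicit}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:greedy} gives the first greedy bound. Section~\ref{sec:local} proves the inequalities and Section~\ref{sec:algorithms} derives the approximation results. Section~\ref{sec:hardness} proves hardness, and Section~\ref{sec:implicit} treats implicit fronts.

\section{Related work and research gap}\label{sec:related}

The $\Rtwo$ indicator goes back to Hansen and Jaszkiewicz~\cite{hj}, and its weight distribution has been used to express preferences~\cite{wtb}. Pareto compliance of the integral version is established in~\cite{sk,jz}. Subset selection is polynomial for two objectives~\cite{emm2d} and NP-hard for three~\cite{emm3d}. Exact evaluation is \#P-hard when $d$ is part of the input~\cite{emmeval}. The related maximization problem for the hypervolume has an approximation scheme in each fixed dimension~\cite{bce}, whereas volume selection for boxes has none in unbounded dimension unless $\mathrm P=\mathrm{NP}$~\cite{bcm}.

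The choice $g_p(w)=w_p$ gives the problem of selecting random variables with the least expected minimum. For independent discrete variables, Goel, Guha and Munagala~\cite{ggm} prove strong inapproximability and give an algorithm that exceeds the budget. The adaptive algorithms of~\cite{wgw} also exceed the budget. Our algorithms respect the cardinality bound and allow dependence, provided the joint law is log-concave. Weighted sums over an implicit feasible set give the stochastic $K$-adaptability problem of Buchheim and Pruente~\cite{bp}.

Several ingredients come from elsewhere. Lemma~\ref{lem:tails} is Borell's argument~\cite{borell} applied to monotone functions. Its conclusion is the increasing-failure-rate-average property of reliability theory~\cite{bem}, and general versions are in~\cite{frad}. Localization is due to Lov\'asz and Simonovits~\cite{ls}, and we use the form of Fradelizi and Gu\'edon~\cite{fg}. One case of Lemma~\ref{lem:needle} uses a cross-ratio comparison known from~\cite{lv}. The convexity of rounding by independent draws was exploited by Dughmi, Roughgarden and Yan~\cite{dry}. Estimating cell centroids from small samples is a clustering technique of Inaba, Katoh and Imai~\cite{iki}.

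Order statistics of centered log-concave vectors with uncorrelated coordinates have been estimated up to constant factors by Lata{\l}a and Strzelecka~\cite{lst}. A tight approximation ratio needs the exact leading constant, with no restriction on correlations, and Theorem~\ref{thm:order} supplies it. We know of no earlier published constant ratio for the $\Rtwo$ value with an unbounded number of objectives.

\section{Preliminaries and problem setting}\label{sec:prelim}

Let $\Omega=\RR^d_{>0}$. Inequalities between vectors are componentwise.

\begin{definition}[Loss]
A \emph{loss} is a function $g:\Omega\to(0,\infty)$ such that $g(w)\le g(w')$ for $w\le w'$, and $g(\lambda w)=\lambda g(w)$ for $\lambda>0$.
\end{definition}

Minima, maxima and order statistics of finitely many losses are losses. Every loss is continuous, because $\lambda^{-1}w\le w'\le\lambda w$ implies $\lambda^{-1}g(w)\le g(w')\le\lambda g(w)$.

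\begin{definition}[Log-concave weights]
A probability measure $\mu$ on $\Omega$ is \emph{log-concave} if
\[
 \mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}
\]
for all compact, and hence all open, $A,B\subseteq\Omega$ and all $0<\theta<1$.
\end{definition}

A measure with a log-concave density on an affine subspace has this property. Conditioning on a convex set preserves it, and it implies that all moments are finite~\cite{borell}. Since $g(w)\le g(\one)\max_iw_i$, every loss has a finite mean. Throughout, $\mu$ is log-concave, $\EE$ is expectation under $\mu$, and $\EE[f;A]=\int_Af\dd\mu$.

\begin{problem}[Integral $\Rtwo$ subset selection]
Given a set $P$ of $n$ candidates with losses $g_p$ and an integer $1\le k\le n$, minimize $\Rtwo(S)=\EE\tau_S$ over $S\subseteq P$ with $|S|=k$.
\end{problem}

Adding candidates never increases the value, so it suffices to return at most $k$ of them. Drawing a sample from $\mu$, evaluating a loss and performing an arithmetic operation each count as one step. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

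For nonempty $G$, the largest marginal gain is
\[
 D(G)=\max_{p\in P}\bigl(\Rtwo(G)-\Rtwo(G\cup\{p\})\bigr)=\max_{p\in P}\EE(\tau_G-g_p)_+ .
\]
It does not increase as $G$ grows. The pointwise bound $\tau_G-\tau_T\le\sum_{p\in T}(\tau_G-g_p)_+$ gives the usual consequence of submodularity,
\begin{equation}\label{eq:submod}
 \Rtwo(G)-\Rtwo(T)\le|T|\,D(G).
\end{equation}
These two facts hold for any weight distribution.

\subsection{Tails and sampling}

\begin{lemma}[Tails of a loss]\label{lem:tails}
Every loss $h$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $\mu(h\le s)\le s/\EE h$ for $s>0$;
\item $\mu(h>t\,\EE h)\le2^{-t/2}$ for $t\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<s<t$ and $\theta=s/t$. If $h(w)>t$ and $y\in\Omega$, then $h(\theta w+(1-\theta)y)\ge\theta h(w)>s$. Log-concavity with $A=\{h>t\}$ and $B=\Omega$ gives
\[
 \mu(h>t)\le\mu(h>s)^{t/s}.
\]
Part (b) follows by taking $s=2\EE h$ and using Markov's inequality. For (a), let $u=\mu(h\le s)$. The cases $u=0$ and $u=1$ are immediate. Otherwise put $H=-\ln(1-u)\ge u$. Then
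\[
 \EE h\le s+\int_s^\infty e^{-Ht/s}\dd t=s+\frac{s(1-u)}H\le\frac su.\qedhere
\]
\end{proof}

By part (b) and Bernstein's inequality for subexponential variables~\cite[Section~2.8]{versh}, the average $\bar h$ of a loss over $N$ independent samples satisfies
\begin{equation}\label{eq:bernstein}
 \Pr\bigl(|\bar h-\EE h|>\eta\,\EE h\bigr)\le2e^{-c\eta^2N}\qquad(0<\eta\le1/2),
\end{equation}
with an absolute constant $c>0$. Let $\Rhat$ be the indicator for the empirical distribution of the samples. By a union bound, $N=O(\eta^{-2}k\log(2n))$ samples ensure, with probability at least $0.99$, that
\begin{equation}\label{eq:sample}
 |\Rhat(S)-\Rtwo(S)|\le\eta\,\Rtwo(S)\qquad\text{whenever }1\le|S|\le2k .
\end{equation}
Rounding the sampled losses to relative accuracy $\eta$ changes only the constant in \eqref{eq:sample}, so exact evaluations are not essential.

\section{Greedy approximation without an anchor}\label{sec:greedy}

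The greedy algorithm starts with a best singleton $G_1$ and obtains $G_{i+1}$ from $G_i$ by adding a candidate of largest marginal gain. We compare it with optimal sets of every size up to $k$.

\begin{lemma}[Smaller optimal sets]\label{lem:smaller}
For $1\le j\le k$ we have $\OPT_j\le(2k/j)\,\OPT_k$.
\end{lemma}

\begin{proof}
Let $O$ be an optimal $k$-set and fix $s>0$. Split the event $\{\tau_O\le s\}$ into $k$ parts according to the best member of $O$, breaking ties by index. Let $T$ consist of the members with the $j$ most probable parts. Lemma~\ref{lem:tails}(a) gives
\[
 \mu(\tau_O\le s)\le\frac kj\,\mu(\tau_T\le s)\le\frac sL,\qquad L=\frac jk\,\OPT_j .
\]
Hence $\OPT_k\ge\int_0^L(1-s/L)\dd s=L/2$.
\end{proof}

\begin{theorem}[Greedy ratio]\label{thm:greedy}
For log-concave $\mu$, arbitrary losses and $1\le i\le k$,
\[
 \Rtwo(G_i)\le\frac{8k}{i+3}\,\OPT_k .
\]
If greedy is run on $\Rhat$ and \eqref{eq:sample} holds, then $\Rhat(G_i)$ is at most $1+\eta$ times this bound.
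\end{theorem}

\begin{proof}
Put $x_i=\Rtwo(G_i)/(2k\,\OPT_k)$. Lemma~\ref{lem:smaller} gives $x_1\le1$. Applying \eqref{eq:submod} to an optimal $j$-set gives
\[
 x_{i+1}\le\Bigl(1-\frac1j\Bigr)x_i+\frac1{j^2}\qquad(1\le j\le k).
\]
Suppose $i<k$ and $x_i\le4/v$, where $v=i+3$. Choose $j=\lceil v/2\rceil\le k$. Both for $j=v/2$ and for $j=(v+1)/2$ we have
\[
 \frac4{jv}-\frac1{j^2}\ge\frac4{v(v+1)},
\]
so $x_{i+1}\le4/(v+1)$. For the sampled algorithm, repeat the argument with $x_i=\Rhat(G_i)/(2k(1+\eta)\OPT_k)$.
\end{proof}

\section{An order-statistics inequality by localization}\label{sec:local}

The union-type bound in Lemma~\ref{lem:smaller} is too coarse for the optimal ratio. We now compare two losses on the region where one of them wins, however small that region is. The comparison reduces to a statement about intervals.

\subsection{The one-dimensional estimate}

\begin{lemma}[Intervals of small measure]\label{lem:needle}
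Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $e^{\gamma x}$, where $\gamma\in\RR$. Let $J$ be an interval with endpoints $\alpha<\beta$ and $\nu(J)\le m<1/5$. Let $z$ be the mean of $\nu$ conditioned on $J$. Then
\begin{equation}\label{eq:needle}
 \max\Bigl\{\frac{z(1-\beta)}{\beta-z},\ \frac{\alpha(1-z)}{z-\alpha}\Bigr\}\ge1-5m .
\end{equation}
\end{lemma}

\begin{proof}
First consider an initial interval $[0,\beta]$ with $\beta<1$, measure $M$ and conditional mean $z_0$. We claim that
\begin{equation}\label{eq:initial}
 \frac{z_0(1-\beta)}{\beta-z_0}\ge1-\frac52M .
\end{equation}
If $\gamma\le0$, then $\beta\le M$ and $e^{\gamma\beta}\ge1-M$. Also
\[
 \frac{z_0}{\beta-z_0}=\frac{\int_0^\beta xe^{\gamma x}\dd x}{\int_0^\beta(\beta-x)e^{\gamma x}\dd x}\ge e^{\gamma\beta}.
\]
The left side of \eqref{eq:initial} is therefore at least $(1-M)^2\ge1-2M$.

If $\gamma>0$, put $s=\gamma\beta$ and $t=\gamma(1-\beta)$. Then
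\[
 \frac{z_0}{\beta-z_0}=\frac{se^s-e^s+1}{e^s-1-s}
 =\frac{\sum_{i\ge2}(i-1)s^i/i!}{\sum_{i\ge2}s^i/i!}\ge1+\frac s3,
\]
by comparing coefficients and using $i-1\ge1+i/3$ for $i\ge3$. So the left side of \eqref{eq:initial} is at least $(1+s/3)(1-\beta)=1-\beta(1-t/3)$. Moreover,
\[
 M=\beta\,\frac{\int_0^1e^{sy}\dd y}{\int_0^1e^{(s+t)y}\dd y}\ge\beta e^{-t}.
\]
Since $e^t(1-t/3)\le e^2/3<5/2$ for all $t$, the claim follows.

Now consider $J$. If $\nu[0,\alpha]\le m$, then $M=\nu[0,\beta]\le2m$ and $z\ge z_0$. The first term of \eqref{eq:needle} increases with $z$, so \eqref{eq:initial} suffices. If $\nu[\beta,1]\le m$, the reflection $x\mapsto1-x$ gives the bound for the second term.

In the remaining case, both sides of $J$ have larger measure than $J$. Write
\[
 \Lambda(x,y)=\frac{y(1-x)}{x(1-y)}.
\]
Let $u(x)=\sinh(|\gamma|x/2)$, or $u(x)=x$ if $\gamma=0$. Since $u(x)/x$ is nondecreasing,
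\[
 \Lambda(\alpha,\beta)\le\frac{u(\beta)\,u(1-\alpha)}{u(\alpha)\,u(1-\beta)}
 =\frac{\nu[0,\beta]\;\nu[\alpha,1]}{\nu[0,\alpha]\;\nu[\beta,1]}\le4 .
\]
As $\Lambda(\alpha,z)\Lambda(z,\beta)=\Lambda(\alpha,\beta)$, one of the two factors is at most $2$. The terms in \eqref{eq:needle} equal $1/(\Lambda(z,\beta)-1)$ and $1/(\Lambda(\alpha,z)-1)$, so one of them is at least $1$.
\end{proof}

\subsection{The gain of a rare winner}

We use the following case of the localization theorem of Fradelizi and Gu\'edon~\cite[Theorem~2]{fg}. Let $K\subset\RR^d$ be compact and convex, and let $f,\psi:K\to\RR$ be bounded and upper semicontinuous. Consider the log-concave probability measures $\nu$ on $K$ with $\int f\dd\nu\ge0$, and assume that there is one. Among them, $\int\psi\dd\nu$ is maximized by a point mass or by a measure on a segment whose density is the exponential of an affine function.

\begin{theorem}[Rare-winner inequality]\label{thm:rare}
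Let $\mu$ be log-concave, let $g,h$ be losses, and put $m=\mu(g<h)$. Then
\[
 (1-5m)\,\EE(h-g)_+\le\EE[g;\,g<h].
\]
\end{theorem}

\begin{proof}
We may assume $m<1/5$. We may also assume that $\mu$ is supported in a box $K=[1/L,L]^d$. Indeed, conditioning on $K$ preserves log-concavity, and all three quantities converge as $L\to\infty$.

The set $A=\{g<h\}$ is open. Hence
\[
 f=m-\one_A,\qquad \psi=(1-5m)(h-g)_+-g\,\one_A
\]
are bounded and upper semicontinuous on $K$, and $\int f\dd\mu=0$. It suffices to prove $\int\psi\dd\nu\le0$ for the two kinds of extremal measure with $\nu(A)\le m$. A point mass with this property lies outside $A$, where $\psi=0$.

Let $\nu$ be carried by a segment $w(x)=(1-x)a+xb$, $0\le x\le1$, with $a,b\in K$ and density proportional to $e^{\gamma x}$. Regard $g$ and $h$ as functions of $x$. The set $\{x:g(x)<h(x)\}$ is a countable disjoint union of relatively open intervals, each of measure at most $m$. Let $J$ be one of them, with endpoints $\alpha<\beta$ and conditional mean $z$.

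After reflection if necessary, Lemma~\ref{lem:needle} gives $z(1-\beta)/(\beta-z)\ge1-5m>0$. In particular $\beta<1$, so $g(\beta)=h(\beta)=:v$ by continuity. Because $a,b\ge0$, every $x\le\beta$ satisfies
\[
 \frac x\beta\,w(\beta)\le w(x)\le\frac{1-x}{1-\beta}\,w(\beta).
\]
Monotonicity and homogeneity yield $g(x)\ge vx/\beta$ and $h(x)\le v(1-x)/(1-\beta)$. Integrating over $J$ gives
\[
 \int_Jg\dd\nu\ge v\,\nu(J)\,\frac z\beta,\qquad
 \int_J(h-g)\dd\nu\le v\,\nu(J)\,\frac{\beta-z}{\beta(1-\beta)} .
\]
The quotient of these two bounds is $z(1-\beta)/(\beta-z)\ge1-5m$. Thus $\int_J\psi\dd\nu\le0$, and summing over the intervals completes the proof.
\end{proof}

\subsection{Expected order statistics}

\begin{theorem}[Linear growth of order statistics]\label{thm:order}
Let $\mu$ be log-concave, let $h_0,g_1,\ldots,g_k$ be losses, and put $D=\max_p\EE(h_0-g_p)_+$. Let $g_{(1)}\le\cdots\le g_{(k)}$ be the pointwise rearrangement of $g_1,\ldots,g_k$, and set $g_{(j)}=\infty$ for $j>k$. Then the losses $h_j=\min\{h_0,g_{(j)}\}$ satisfy
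\[
 \EE h_j\le j\,\EE h_1+5(j-1)D\qquad\text{for all }j\ge1 .
\]
\end{theorem}

\begin{proof}
Fix $j\ge1$ and let $m_p=\mu(g_p<h_{j+1})$. Apply Theorem~\ref{thm:rare} to $g_p$ and $h_{j+1}$. Since $h_{j+1}\le h_0$,
\begin{equation}\label{eq:each}
 \EE(h_{j+1}-g_p)_+\le\EE[g_p;\,g_p<h_{j+1}]+5m_pD .
\end{equation}
At any weight vector, the number $l$ of indices with $g_p<h_{j+1}$ is at most $j$. Their losses are $h_1,\ldots,h_l$, and $h_{l+1}=\cdots=h_{j+1}$. Consequently $\sum_pm_p\le j$ and
\[
 \sum_p(h_{j+1}-g_p)_+=\sum_{i=1}^j(h_{j+1}-h_i),\qquad
 \sum_pg_p\one_{\{g_p<h_{j+1}\}}\le\sum_{i=1}^jh_i .
\]
Summing \eqref{eq:each} over $p$ gives
\[
 j\,\EE h_{j+1}\le2\sum_{i=1}^j\EE h_i+5jD .
\]
If the asserted bound holds for $i\le j$, the right side is at most $j(j+1)\EE h_1+5j^2D$. This proves the bound for $j+1$.
\end{proof}

\begin{remark}[Sharpness]
Take $k+b$ independent standard exponential weights, with $b=\lceil k^{2/3}\rceil$. Let $g_p=w_p$ for $p\le k$, and let $h_0$ be the minimum of the other $b$ weights. Then $D=1/(b(b+1))=o(1/k)$, and $\EE h_j=(j+o(1))/k$ for each fixed $j$. The coefficient $j$ cannot be lowered.
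\end{remark}

\section{Approximation algorithms}\label{sec:algorithms}

\subsection{Attaining the ratio \texorpdfstring{$e/(e-1)$}{e/(e-1)}}

A short greedy phase makes the error term of Theorem~\ref{thm:order} negligible. The remaining budget is spent through a convex program. Put
\[
 \eta=1/k,\qquad b=\lceil k^{2/3}\rceil,\qquad \ell=k-2b,
\]
and suppose for now that $k$ is large enough that $\ell\ge k/2$. Given samples $w^1,\ldots,w^N$, a nonempty set $B\subseteq P$ and a probability vector $x$ on $P$, define
\[
 \Phi(x)=\frac1N\sum_{i=1}^N\int_0^{\tau_B(w^i)}\Bigl(1-\sum_{p:\,g_p(w^i)\le t}x_p\Bigr)^{\ell}\dd t .
\]
The integrand is the probability that none of $\ell$ independent draws from $x$ has loss at most $t$ at $w^i$. Thus $\Phi(x)$ is the expected value of $\Rhat(B\cup T)$, where $T$ is the set of drawn candidates.

\begin{center}
\begin{minipage}{0.92\textwidth}\small
\hrule\medskip
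\textbf{Greedy start and convex completion}
\begin{enumerate}[itemsep=1pt]
\item Draw $N=O(k^3\log(2n))$ weight vectors, enough for \eqref{eq:sample} with $\eta=1/k$.
\item Run $2b$ greedy steps on $\Rhat$ and call the resulting set $B$.
\item Find a probability vector $x$ with $\Phi(x)\le\min\Phi+\Rhat(B)/k$.
\item Fix the $\ell$ draws one at a time, each time minimizing the conditional expectation of $\Rhat(B\cup T)$. Return $B\cup T$.
\end{enumerate}
\hrule
\end{minipage}
\end{center}

\begin{theorem}[Optimal approximation ratio]\label{thm:main}
For log-concave $\mu$ and arbitrary losses, there is an algorithm that takes a number of steps polynomial in $n$ and, with probability at least $0.99$, returns a $k$-set $S$ with
\[
 \Rtwo(S)\le\Bigl(\frac e{e-1}+O(k^{-1/3})\Bigr)\OPT_k .
\]
For every $\eps\in(0,1)$, the ratio $e/(e-1)+\eps$ is attained with the same probability in $(2n)^{O(\eps^{-3})}$ steps.
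\end{theorem}

\begin{proof}
For bounded $k$ the first assertion follows from Theorem~\ref{thm:greedy}. Otherwise we use the algorithm above.

\emph{Running time.} Each integral in $\Phi$ is a sum of at most $n+1$ explicit terms. The function $\Phi$ is convex on the probability simplex, because $(1-u)^\ell$ is convex on $[0,1]$. Its partial derivatives have absolute value at most $\ell\Rhat(B)$. Projected gradient descent therefore performs Step~3 in polynomially many steps. The conditional expectations in Step~4 have the same form as $\Phi$, with a larger set $B$ and a smaller exponent. That step guarantees $\Rhat(B\cup T)\le\Phi(x)$.

\emph{The greedy phase.} Assume \eqref{eq:sample} and write $\OPT=\OPT_k$. Theorem~\ref{thm:greedy} gives
\[
 \Rhat(B)\le\Rhat(G_b)=O(k^{1/3})\,\OPT .
\]
The empirical gains in greedy steps $b+1,\ldots,2b$ sum to at most $\Rhat(G_b)$. Each is at least the largest empirical gain at $B$. Passing back to $\mu$ by \eqref{eq:sample}, we obtain
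\begin{equation}\label{eq:smallgain}
 D(B)\le\frac{\Rhat(G_b)}b+2\eta\,\Rtwo(B)=O(k^{-1/3})\,\OPT .
\end{equation}

\emph{The convex program.} Let $O$ be an optimal $k$-set and let $x^\star$ be uniform on $O$. Put $q=1-e^{-\ell/k}$, and let $O'$ retain each member of $O$ independently with probability $q$. For $0\le u\le k$ we have $(1-u/k)^\ell\le(1-q)^u$. The right side is the probability that $O'$ misses $u$ specified members of $O$. Comparing integrands and using \eqref{eq:sample} gives
\[
 \Phi(x^\star)\le\EE_{O'}\Rhat(B\cup O')\le(1+\eta)\,\EE_{O'}\Rtwo(B\cup O').
\]
Apply Theorem~\ref{thm:order} to $h_0=\tau_B$ and the losses of $O$. Then $\EE h_1\le\OPT$ and $D\le D(B)$. For fixed $w$, order $O$ by loss. The first retained member has rank $j\le k$ with probability $q(1-q)^{j-1}$. If none is retained, the loss is $\tau_B$, which equals $h_j$ for all $j>k$. Hence
\[
 \EE_{O'}\Rtwo(B\cup O')=\sum_{j\ge1}q(1-q)^{j-1}\,\EE h_j\le\frac{\OPT+5D(B)}q .
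\]
Altogether,
\[
 (1-\eta)\,\Rtwo(B\cup T)\le(1+\eta)\,\frac{\OPT+5D(B)}q+\frac{\Rhat(B)}k .
\]
Now \eqref{eq:smallgain} and $q=1-1/e-O(k^{-1/3})$ prove the first assertion.

For the second, use this algorithm when $k\ge C\eps^{-3}$, with $C$ a large absolute constant. For smaller $k$, sample with $\eta=\eps/3$ and enumerate all $k$-sets. By \eqref{eq:sample}, an empirical minimizer has ratio at most $(1+\eta)/(1-\eta)\le1+\eps$.
\end{proof}

\subsection{Plain greedy selection for large \texorpdfstring{$k$}{k}}

\begin{theorem}[Greedy ratio for large $k$]\label{thm:greedylarge}
There is an absolute constant $k_0$ such that, for log-concave $\mu$, arbitrary losses and $k\ge k_0$, greedy selection on $\Rtwo$ satisfies $\Rtwo(G_k)<2.52\,\OPT_k$.
\end{theorem}

\begin{proof}
Scale the losses so that $\OPT_k=1$. Let $G$ be a greedy set with value $R$, and let $O$ be an optimal $k$-set. Apply Theorem~\ref{thm:order} to $h_0=\tau_G$ and the losses of $O$. Since $\sum_{p\in O}(h_0-g_p)_+=\sum_{j=1}^k(h_0-h_j)$ and all terms are nonnegative, every $J\le k$ satisfies
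\[
 kD(G)\ge\sum_{j=1}^J\bigl(R-j-5(j-1)D(G)\bigr).
\]
Therefore
\[
 D(G)\ge\frac J{k+3J^2}\Bigl(R-\frac{J+1}2\Bigr).
\]
Each greedy step thus multiplies the excess $(R-(J+1)/2)_+$ by at most $1-J/(k+3J^2)$. For fixed $J\ge3$, passing from $R\le J+1$ to $R\le J$ takes at most $(1+o(1))\frac kJ\ln\frac{J+1}{J-1}$ steps as $k\to\infty$. Moreover,
\[
 \sum_{J\ge3}\frac1J\ln\frac{J+1}{J-1}
 =2\sum_{J\ge3}\Bigl(\frac1{J^2}+\frac1{3J^4}+\frac1{5J^6}+\cdots\Bigr)<0.804 .
\]
By Theorem~\ref{thm:greedy}, $R\le J_0$ after $\lceil8k/J_0\rceil$ steps. Fix $J_0$ so large that $8/J_0<0.0005$. For large $k$, we then have $R\le3$ with at least $0.195k$ steps remaining. Using $J=2$ for these steps gives
\[
 \Rtwo(G_k)\le\tfrac32+\tfrac32e^{-0.39}+o(1)<2.52 .\qedhere
\]
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

We reduce from maximum coverage. Feige~\cite{feige} proved the following for every fixed $\delta>0$. Given nonempty sets $A_1,\ldots,A_n\subseteq\{1,\ldots,d\}$ and an integer $k$, it is NP-hard to distinguish the case in which some $k$ sets cover all $d$ elements from the case in which any $k$ sets cover at most $(1-1/e+\delta)d$ elements.

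\begin{theorem}[Matching lower bound]\label{thm:hard}
Fix $\rho<e/(e-1)$. Let $d$ be part of the input, let $\mu$ be uniform on the weight simplex, and let each candidate be an explicit bundle $Y_p\subset\RR^d_{>0}$ with loss $g_p(w)=\min_{y\in Y_p}\max_iw_iy_i$. A polynomial-time algorithm with ratio $\rho$ implies $\mathrm P=\mathrm{NP}$. A randomized one implies $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Put $\beta=\delta/d^2$ and $Y_p=\{e_i+\beta\one:i\in A_p\}$, where $e_i$ is the $i$-th unit vector. On the simplex, the Tchebycheff loss of $e_i+\beta\one$ lies between $w_i$ and $w_i+\beta$. If $U$ is a set of $u$ coordinates, then
\[
 \mu\Bigl(\min_{i\in U}w_i>t\Bigr)=(1-ut)^{d-1}\quad(0\le t\le1/u),
 \qquad \EE\min_{i\in U}w_i=\frac1{du}.
\]
A selection $S$ whose sets cover $u$ elements therefore satisfies
\[
 \frac1{du}\le\Rtwo(S)\le\frac1{du}+\frac\delta{d^2}.
\]
If a full cover exists, then $\OPT_k\le(1+\delta)/d^2$, and a $\rho$-approximate selection covers at least $d/(\rho(1+\delta))$ elements. For small $\delta$ this exceeds $(1-1/e+\delta)d$. Counting the covered elements distinguishes the two cases, and it never errs in the second case.
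\end{proof}

\begin{remark}[Finitely many weights]\label{rem:finite}
Without an assumption on $\mu$, every constant ratio is NP-hard, even for single vectors. This is the familiar obstruction for nonmetric $k$-median~\cite{linvitter}. Let $\mu$ be uniform on the $d$ vectors $e_i+\beta\one$, with $0<\beta<1$. Give candidate $p$ the coordinate $\beta$ on $A_p$ and $1$ elsewhere. A full cover has Tchebycheff value at most $2\beta$, and every other selection has value at least $1/d$. Now choose $\beta$ small.
\end{remark}

\section{Implicit Pareto fronts}\label{sec:implicit}

Let $Y\subset\RR^d_{\ge0}\setminus\{0\}$ be a finite, possibly exponentially large, set of feasible objective vectors with weighted-sum losses $g_y(w)=\langle y,w\rangle$. The set is accessible through an oracle that, given $z\ge0$, returns a minimizer of $\langle y,z\rangle$ over $Y$. In this section $\OPT_k$ is the least value of at most $k$ members of $Y$, and $d,k\ge2$.

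\begin{theorem}[Weighted-sum oracles]\label{thm:implicit}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $\eps>0$. For every log-concave $\mu$, the ratio $e/(e-1)+\eps$ is attained with probability at least $0.98$ in $d^{O(\log k)}$ steps and oracle calls.
\item Fix $\rho>1$. There is $k_1$ such that, for $k_1\le k\le\sqrt d$ and uniform weights on the simplex, every algorithm that attains the ratio $\rho$ with probability at least $1/2$ makes $d^{\Omega(\log k)}$ oracle calls in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Assume $\eps\le1/4$. We construct a short list that contains a near-optimal set.

Let $O$ be optimal. Partition $\Omega$ into cells according to the best member of $O$, breaking ties by index. The cells are convex. Let $H\subseteq O$ be the nonempty set of members whose cells have measure at least $\eps^2/k$. Then $m=\mu(\tau_O<\tau_H)\le\eps^2$. Theorem~\ref{thm:rare}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:tails}(b) give
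\[
 \Rtwo(H)-\Rtwo(O)\le\frac{\sqrt{m\,\EE\tau_O^2}}{1-5m}=O(\eps)\,\Rtwo(O).
\]
Let $C_p$, $p\in H$, be the cells of $H$. They contain the old cells, so $\mu(C_p)\ge\eps^2/k$. The measure $\mu$ conditioned on $C_p$ is log-concave. Denote its mean by $z^p$.

Each coordinate of $w$ is a loss. By \eqref{eq:bernstein}, for a suitable $s=O(\eps^{-2}\log d)$ the average $z$ of $s$ samples from this conditional measure satisfies
\begin{equation}\label{eq:centroid}
 (1-\eps)z^p\le z\le(1+\eps)z^p
\end{equation}
with probability at least $1/2$. Hence the average of $s$ samples from $\mu$ itself satisfies \eqref{eq:centroid} with probability at least $\frac12(\eps^2/k)^s$.

Query the oracle at $O((k/\eps^2)^s\log k)=d^{O(\log k)}$ independent such averages. With probability at least $0.99$, every $p\in H$ has a query $z$ satisfying \eqref{eq:centroid}. The answer $y^p$ to that query obeys
\[
 (1-\eps)\langle y^p,z^p\rangle\le\langle y^p,z\rangle\le\langle p,z\rangle\le(1+\eps)\langle p,z^p\rangle .
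\]
Using $y^p$ on the cell $C_p$ shows that
\[
 \Rtwo(\{y^p:p\in H\})\le\sum_{p\in H}\mu(C_p)\langle y^p,z^p\rangle\le\frac{1+\eps}{1-\eps}\,\Rtwo(H).
\]
So the list of answers contains a $(1+O(\eps))$-optimal set. Return the list if it has at most $k$ members, and otherwise apply Theorem~\ref{thm:main} to it. Rescaling $\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
By homogeneity we may use independent standard exponential weights, which multiplies all values by $d$. Put $r=\lfloor\ln k/(2\ln(65\rho))\rfloor$. Choose disjoint $r$-sets $A_1,\ldots,A_k\subseteq\{1,\ldots,d\}$ uniformly at random, and let
\[
 Y_0=\{\one_A:|A|=2r\},\qquad Y=Y_0\cup\{4\cdot\one_{A_i}:1\le i\le k\}.
\]

\emph{The hidden vectors are needed.} A member of $Y_0$ has loss at most $t$ with probability at most $t^{2r}/(2r)!\le(et/(2r))^{2r}$. A union bound at $t=(2r/e)(2k)^{-1/(2r)}$ shows that any $k$ members of $Y_0$ have value at least $t/2\ge rk^{-1/(2r)}/4$.

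On the other hand, all weights in $A_i$ are at most $2k^{-1/r}\le1$ with probability at least $1/k$, independently for different $i$. So the best hidden vector has loss at most $8rk^{-1/r}$ with probability at least $1/2$. Lemma~\ref{lem:tails}(a) gives $\OPT_k\le16rk^{-1/r}$. Selections from $Y_0$ thus have ratio at least $k^{1/(2r)}/64>\rho$.

\emph{The hidden vectors are hard to find.} For a query $z$, let $Z$ index its $2r$ smallest coordinates, with ties broken by index. If $|A_i\cap Z|\le r/2$ for all $i$, then
\[
 4\langle\one_{A_i},z\rangle\ge2r\max_{j\in Z}z_j\ge\langle\one_Z,z\rangle,
\]
and we let the oracle answer $\one_Z$. For fixed $Z$, the condition fails with probability at most $k\,2^r(2r/d)^{r/2}$, which is at most $kd^{-r/4}$ when $k_1$ is large. The same bound holds for the probability that a fixed vector is one of the hidden ones.

Fix the random choices of an algorithm with $Q$ calls, and run it against the answers $\one_Z$. This determines its queries and its output. Except with probability $(Q+k)kd^{-r/4}$, the run on $Y$ is identical and outputs no hidden vector. For $Q\le d^{r/8}$ and large $k_1$, this probability is below $1/2$. Since $r=\Omega(\log k)$, the claim follows.
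\end{proof}

\section{Conclusion}

With log-concave weights and positive, monotone, homogeneous losses, the integral $\Rtwo$ value admits a multiplicative guarantee that needs no anchor and does not deteriorate with the number of objectives. For this class the approximation threshold is $e/(e-1)$, unless $\mathrm{NP}=\mathrm{RP}$. The algorithm rests on one geometric fact: once individual gains are small, expected order statistics of the losses grow at most linearly in the rank.

Our lower bound uses bundles, whose losses are not convex in the weights. It does not decide whether convex losses allow a better ratio for all log-concave distributions. The exact worst-case ratio of greedy selection also remains to be determined, as does an analogue of Theorem~\ref{thm:implicit} for Tchebycheff oracles.

\end{document}
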